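# THE PRICE OF THE MARGINS IN THE COPULA INFORMATION CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Copula Information Criterion (CIC) of Grønneberg and Hjort contains a term $\delta_m$ that corrects for the use of ranks. We bound this term for correctly specified models whose density is positive and twice continuously differentiable on the open unit cube. Whenever its defining integrals converge absolutely, $\delta_m\le-\chi^2/8$. Here $\chi^2$ is Pearson's mean square contingency, or in higher dimensions a sum of such contingencies that dominates the mutual information. The constant does not depend on the dimension and is within a factor eight of the best possible. Moreover, $2|\delta_m|$ is exactly the supremum, over smooth local models through the copula, of the unavoidable efficiency loss caused by unknown margins. This gives sharp bounds on the difference between the CIC and AIC penalties. Under a local Fisher information condition, the lower bound on the efficiency loss persists when the CIC does not exist, and the supremum is infinite under tail dependence. For randomized ranks and finite mutual information, we prove a corresponding bound for logarithmic averages of the exact bias.

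## 1. Introduction and summary

An information criterion charges a model for what has been estimated. In a semiparametric copula model, both the copula parameter and the margins are estimated. The first charge has a familiar sign and a familiar meaning. This paper determines the sign and the meaning of the second, and shows how small it can be.

Consider $n$ independent observations of a $d$-dimensional vector, $d\ge2$, with continuous margins and copula density $c$. Let $R^{(i)}$ be the vector of coordinatewise ranks of observation $i$. For a model $c(\cdot,\theta)$ with $p$ parameters, the maximum pseudo likelihood estimator (MPLE) maximizes $\ell_n(\theta)=\sum_i\log c(R^{(i)}/(n+1),\theta)$. Models are often compared through $2(\ell_{n,\max}-p)$. Grønneberg & Hjort (2014) showed that, for a correctly specified model, Akaike's argument leads instead to

$$\mathrm{CIC}=2(\ell_{n,\max}-\delta_c-\delta_m),\qquad \delta_c=p+\operatorname{Tr}(\mathcal I^{-1}\mathcal W),\qquad \delta_m=\sum_{a,b=1}^d\Upsilon_{ab}, \tag{1}$$

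with the penalties replaced by estimates in practice. Here $\mathcal I$ is the Fisher information, $\mathcal W$ is the additional variance of the score due to ranking, and

$$\Upsilon_{ab}=\frac12\int \Gamma_{ab}(u)\,\frac{\partial^2\log c(u)}{\partial u_a\partial u_b}\,c(u)\,\mathrm du,\qquad \Gamma_{ab}(u)=\operatorname{Cov}\big(I\{U_a\le u_a\},I\{U_b\le u_b\}\big), \tag{2}$$

where $U$ has density $c$. We say that $\Upsilon$ is *finite* if all these integrals converge absolutely.

Grønneberg & Hjort compute a Clayton example in which $\Upsilon$ is not finite, and report that this is typical of popular families. They also state that the estimated $\delta_m$ can have either sign. Since $\delta_m$ is a sum of second derivatives with no apparent sign, one might hope that it is small for many strongly dependent copulas. One might also hope that a large value reflects only the inefficiency of the MPLE. We show that both hopes fail.

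Write $c_{1:a}$ for the density of $(U_1,\dots,U_a)$, and put

$$\chi^2(c)=\sum_{a=2}^d\chi_a^2,\qquad \chi_a^2=\int\frac{c_{1:a}^2}{c_{1:a-1}}-1. \tag{3}$$

For $d=2$ this is the mean square contingency $\int(c-1)^2$. By Jensen's inequality, the mutual information $\mathrm{MI}(c)=\int c\log c$ is at most $\sum_a\log(1+\chi_a^2)\le\chi^2(c)$. Our main result is that, for every positive $C^2$ copula density with finite $\Upsilon$,

$$-\delta_m\ \ge\ \tfrac18\,\chi^2(c)\ \ge\ \tfrac18\,\mathrm{MI}(c). \tag{4}$$

Under a correct model, the marginal penalty is thus a reward, and it vanishes only at independence. The first constant in (4) cannot be replaced by any number greater than one. The order $\chi^2$ is attained at every strength of dependence.

The proof has two parts. Section 2 identifies $-2\delta_m$ with a quantity $\Lambda(c)$ that we call the *price of the margins*. It is the worst-case efficiency loss due to unknown margins, over local parametric models through $c$, and it refers to no particular estimator. As a consequence, for finite $\Upsilon$ and regular correct models of any dimension $p$,

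$$p-|\delta_m|\ \le\ \delta_c+\delta_m\ \le\ p+|\delta_m|, \tag{5}$$

and both bounds are sharp for each such $c$.

Section 3 proves $\Lambda(c)\ge\chi^2(c)/4$ by means of a nonlinear inequality of Hardy type. Here finiteness of $\Upsilon$ is replaced by a local condition, which the Clayton, bivariate Gumbel and Student copulas satisfy. Section 4 turns to the exact bias of the pseudo log-likelihood with randomized ranks, and bounds its logarithmic averages over the sample size.

Later work on the CIC includes the numerical comparison of its cross-validation version with the AIC by Jordanger & Tjøstheim (2014), and the criterion for parametric margins of Ko & Hjort (2019). Efficiency within a given copula model is studied by Bickel et al. (1993, Section 4.7), Klaassen & Wellner (1997), Genest & Werker (2002) and Segers et al. (2014). We use their score operator for the margins, together with the projection on additive functions familiar from Bickel et al. (1991). We know of no earlier result giving the sign of $\delta_m$, relating it to efficiency, or bounding either quantity below by the strength of dependence.

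The longer proofs are in the appendix. We write $\zeta_a=\partial_a\log c$, $\zeta_{ab}=\partial_a\partial_b\log c$ and $w(s)=s(1-s)$, and $c_{ab}$ is the density of $(U_a,U_b)$. The space $H$ consists of the square integrable mean zero functions of $U$, with $\langle g,g'\rangle=\mathbb E[gg']$. The Hilbert–Schmidt norm is $\|\cdot\|_{\mathrm{HS}}$.

## 2. The price of the margins

**Condition 1.** *The density $c$ is positive and twice continuously differentiable on $(0,1)^d$. For each $a$ and each compact $J\subset(0,1)$, we have $\mathbb E[\zeta_a(U)^2I\{U_a\in J\}]<\infty$.*

For the Clayton copula with positive parameter, the bivariate Gumbel copula and the Student copula, $\zeta_a$ is bounded on $\{u_a\in J\}$. Hence the condition holds for these.

2.1. **Models and efficiency.** Call $\phi\in H$ a *regular score* if it is continuously differentiable and, for every $a$,

$$\mathbb E[\phi\mid U_a]=0,\qquad \mathbb E[w(U_a)|\partial_a\phi|]<\infty.$$

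The first requirement is the differentiated form of uniformity of the margins. The second ensures that

$$z_\phi(x)=\sum_{a=1}^d\int\partial_a\phi(u)\,\big(I\{x_a\le u_a\}-u_a\big)\,c(u)\,\mathrm du \tag{6}$$

is defined and has mean zero. A model through $c$ is *regular* if its scores $\phi_1,\dots,\phi_p$ at $c$ are regular and linearly independent. The matrices $\mathcal I$ and $\mathcal W$ in (1) are the covariance matrices of $(\phi_j)$ and $(z_{\phi_j})$, as in Genest et al. (1995).

Let $\mathcal N_0$ consist of the functions $\psi/c$, where $\psi\in C_c^\infty((0,1)^d)$ has all its one-dimensional margins equal to zero. For linearly independent $\phi_1,\dots,\phi_p\in\mathcal N_0$ and small $\theta$, the functions $c\,(1+\theta^t\phi)$ are copula densities. We call this a *local model*. Local models are regular, and all their members agree with $c$ near the boundary.

For $\beta=(\beta_1,\dots,\beta_d)\in C_c^\infty(0,1)^d$, put

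$$S_\beta=\sum_a\{\beta_a'(u_a)+\zeta_a(u)\beta_a(u_a)\}=\frac1c\sum_a\partial_a(c\beta_a). \tag{7}$$

This is the score obtained by moving each margin along the flow of $\beta_a$. The flow acts on root densities as a strongly continuous unitary group, so Condition 1 makes the path differentiable in quadratic mean.

Let $\mathcal T$ be the closure of $\{S_\beta\}$ in $H$. The efficient information $\mathcal I_*$ of a model $M$ is the covariance matrix of its scores after their projections on $\mathcal T$ have been removed. Define

$$\mathcal E(M)=\operatorname{Tr}(\mathcal I\mathcal I_*^{-1})-p,\qquad \Lambda(c)=\sup\{\mathcal E(M):M\text{ is a local model through }c\}. \tag{8}$$

By the convolution theorem (Bickel et al., 1993, Chapter 3), the limiting covariance $\Sigma$ of any regular estimator of $\theta$ satisfies $\Sigma\ge\mathcal I_*^{-1}$. Hence $\operatorname{Tr}(\mathcal I\Sigma)\ge p+\mathcal E(M)$. With known margins the corresponding bound is $p$.

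Let $\mathcal N$ be the closure of $\mathcal N_0$, let $\mathcal A=H\ominus\mathcal N$, and let $P$ be the orthogonal projection on $\mathcal A$.

**Lemma 1.** *Assume Condition 1. Then $\mathbb E[S_\beta\mid U_a]=\beta_a'(U_a)$. The space $\mathcal A$ consists of those $g\in H$ that have the form $\sum_ag_a(u_a)$ with $g_a\in L^2_{\mathrm{loc}}(0,1)$, and for such $g$,*

$$\langle g,S_\beta\rangle=\sum_a\int_0^1g_a\beta_a'. \tag{9}$$

*The map $\beta\mapsto PS_\beta$ is injective, and its range is dense in $\mathcal A$.*

*Proof.* See Appendix A.1. □

We can therefore define an operator $L$ from a dense subspace of $\mathcal A$ into $\mathcal N$ by

$$L(PS_\beta)=S_\beta-PS_\beta.$$

It recovers the non-additive part of a marginal score from the additive part. Let $\|L\|_{\mathrm{HS}}^2$ be the supremum of $\sum_i\|Lg_i\|^2$ over finite orthonormal systems in its domain. When $L$ is bounded, we extend it by continuity to $\mathcal A$ and by zero to $\mathcal N$.

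**Proposition 1.** *Under Condition 1, every local model satisfies $0\le\mathcal E(M)\le\operatorname{Tr}(\mathcal I^{-1}\mathcal W)$. Taking the supremum over local models,*

$$\Lambda(c)=\sup_M\operatorname{Tr}(\mathcal I^{-1}\mathcal W)=\|L\|_{\mathrm{HS}}^2\in[0,\infty].$$

*If this is finite, then $z_\phi=-L^*\phi$ for every regular score $\phi\in\mathcal N$.*

*Proof.* See Appendix A.1. □

2.2. **The sign and meaning of $\delta_m$.** Let $U'$ be an independent copy of $U$, and put

$$k(x,u)=\sum_a\zeta_a(u)\big(I\{x_a\le u_a\}-u_a\big).$$

**Theorem 1.** *Suppose that $c$ is positive and twice continuously differentiable on $(0,1)^d$, and that $\Upsilon$ is finite. Then Condition 1 holds, every regular score lies in $\mathcal N$, and*

$$-2\delta_m=\Lambda(c)=\mathbb E\,k(U',U)^2-\sum_{a\ne b}\int(c_{ab}-1)^2=\tfrac12\,\mathbb E\{k(U',U)-k(U,U')\}^2, \tag{10}$$

*with all terms finite.*

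*Proof.* See Appendix A.2. □

**Corollary 1.** *Under the assumptions of Theorem 1, every regular model through $c$ satisfies (5). Over all local models, the infimum of $\delta_c+\delta_m-p$ is $-|\delta_m|$ and the supremum is $|\delta_m|$.*

*Proof.* A linear reparametrization makes the scores orthonormal and leaves the trace unchanged. Then

$$0\le\operatorname{Tr}(\mathcal I^{-1}\mathcal W)=\sum_{j\le p}\|L^*\phi_j\|^2\le\Lambda(c)=2|\delta_m|.$$

Adding $\delta_m=-|\delta_m|$ gives (5). Now choose an orthonormal basis $(\phi_j)$ of the infinite-dimensional space $\mathcal N$ from $\mathcal N_0$. The series $\sum_j\|L^*\phi_j\|^2$ converges to $2|\delta_m|$. Long initial blocks of the basis approach the upper bound, and blocks far out in the sequence approach the lower bound. □

## 3. A dimension-free lower bound

**Theorem 2.** *Under Condition 1, for every $d\ge2$ and every ordering of the coordinates,*

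$$\Lambda(c)\ge\tfrac14\chi^2(c),$$

*where both sides may be infinite. In particular, (4) holds under the assumptions of Theorem 1.*

*Proof.* See Appendix A.4. □

The proof treats one coordinate at a time, conditionally on the preceding ones. Each coordinate contributes a weighted Fisher information *minus* a mean square contingency. A bound with an unspecified constant would therefore say nothing about the difference. The essential point in the next lemma is that its constant is strictly less than one.

**Lemma 2.** *Let $f$ be a jointly measurable, positive random probability density on $[0,1]$, with distribution function $F$. Suppose that $\mathbb Ef(u)=1$ for almost every $u$ and that $\chi^2=\int_0^1\mathbb E(f-1)^2<\infty$. Put $m(u)=\mathbb E[f(u)F(u)]$. Then*

$$\int_0^1\frac{\mathbb E\big[f(u)\{F(u)-m(u)\}^2\big]}{\mathbb E\big[F(u)\{1-F(u)\}\big]}\,\mathrm du\ \le\ \frac45\,\chi^2 .$$

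*Proof.* See Appendix A.3. □

This is a nonlinear relative of the classical inequality $\int D^2/w\le\frac12\int(D')^2$ for functions vanishing at both endpoints. Under strong dependence, the denominator in Lemma 2 can be arbitrarily small compared with $w$.

**Corollary 2.** *Let $c$ be positive and twice continuously differentiable on $(0,1)^d$. Suppose that some bivariate margin is tail dependent, in the sense that the mass of the $\varepsilon\times\varepsilon$ square at one of its corners is not $o(\varepsilon)$. Then $\Upsilon$ is not finite. If Condition 1 holds, then $\Lambda(c)=\infty$.*

*Proof.* Put the two coordinates first. By the Cauchy–Schwarz inequality, a square integrable density gives mass $o(\varepsilon)$ to such a square, as noted by Beare (2010). Hence $\chi^2(c)=\infty$. Theorem 2 gives the second claim, and Theorem 1 then gives the first. □

Thus a tail dependent copula satisfying Condition 1 lies in finite-dimensional models where the efficiency loss of every regular estimator exceeds any prescribed number. These models differ from $c$ only on compact subsets of the open cube.

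Two bivariate examples show how far (4) can be improved. Appending independent coordinates changes neither $\delta_m$ nor $\chi^2(c)$, so they apply in every dimension.

**Example 1.** Let $c(u)=1+\theta(1-2u_1)(1-2u_2)$, so that $\chi^2(c)=\theta^2/9$. We have $\zeta_1=-2\theta(1-2u_2)+O(\theta^2)$, symmetrically for $\zeta_2$, and $\Gamma_{12}=O(\theta)$. Hence $\mathbb Ek^2=4\theta^2/9+O(|\theta|^3)$. By (10), $-\delta_m/\chi^2(c)\to1$ as $\theta\to0$. The best constant in the first inequality of (4) therefore lies in $[1/8,1]$.

**Example 2.** Let $c(u)=\exp\{\kappa\cos2\pi(u_1-u_2)\}/I_0(\kappa)$, where $\kappa>0$ and $I_0$ is the modified Bessel function. Then $\chi^2(c)=I_0(2\kappa)/I_0(\kappa)^2-1$. This is asymptotic to $\kappa^2/2$ as $\kappa\to0$ and to $\sqrt{\pi\kappa}$ as $\kappa\to\infty$, so it takes every positive value.

Write $|s|_\circ$ for the distance from $s$ to the integers. For almost every $x$, we have $I\{x\le s\}-s=\operatorname{frac}(x-s)-\operatorname{frac}(x)$. Also,

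$$\int_0^1\{\operatorname{frac}(x-s)-\operatorname{frac}(x-s')\}^2\,\mathrm dx\le|s-s'|_\circ .$$

Since $U_1$ is independent of $U_1-U_2$ modulo one, it follows that

$$\operatorname{Var}\big(I\{U_1\le u_1\}-I\{U_2\le u_2\}\big)\le2|u_1-u_2|_\circ+4\,\mathbb E|U_1-U_2|_\circ .$$

Here $\zeta_2=-\zeta_1$ and $|\zeta_1|\le4\pi^2\kappa|u_1-u_2|_\circ$. Laplace's method gives $\mathbb E|U_1-U_2|_\circ^j=O(\kappa^{-j/2})$ as $\kappa\to\infty$. Thus $\mathbb Ek^2=O(\min\{\kappa^2,\sqrt\kappa\})$. By (10), the ratio $-\delta_m/\chi^2(c)$ is bounded over the whole family.

## 4. The exact bias

The term $\delta_m$ comes from a Taylor expansion, and a divergent coefficient need not imply a large bias. We now bound the bias itself. Values of a general density at the rank grid are arbitrary, so we spread each rank vector over its cell. Put

$$\tilde U^{(i)}=\frac{R^{(i)}-V^{(i)}}n,\qquad B_n=\mathbb E\sum_{i=1}^n\log c(\tilde U^{(i)})-n\,\mathrm{MI}(c),$$

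where the $V^{(i)}$ are uniform on the unit cube and independent of the data. If $\mathrm{MI}(c)<\infty$, then $B_n$ is defined in $[-\infty,\infty)$, because $\tilde U^{(i)}$ has a bounded density.

**Theorem 3.** *For every copula density with $\mathrm{MI}(c)<\infty$ and every $N\ge1$,*

$$\sum_{n=1}^N\frac{B_n}n\le0 .$$

*If Condition 1 also holds, then*

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{B_n}n\ \le\ -\frac12\Lambda(c)\ \le\ -\frac18\chi^2(c),$$

*and $\liminf_nB_n\le-\Lambda(c)/2$. In particular, under these assumptions, tail dependence implies $\liminf_nB_n=-\infty$.*

*Proof.* See Appendix A.5. □

The first assertion requires no smoothness. Its proof conditions on the marginal order statistics, the "broken sample" of DeGroot & Goel (1980). For $d=2$, the conditional law of one observation is then the discrete Schrödinger bridge of Harchaoui et al. (2020). We show that its expected entropy yields a telescoping sum.

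## 5. Conclusion

5.1. **Concluding remarks.** The two corrections in the AIC-like CIC come from one operator. When $\Upsilon$ is finite, $\delta_c-p$ is the squared Hilbert–Schmidt norm of $L^*$ on the score space of the model, while $-2\delta_m$ is its squared norm on the whole space. This explains their opposite signs and the bounds (5).

All our results concern correct specification. The price $\Lambda(c)$ is a worst case over models, and a particular family may lose much less. We have not found the best constant in (4). We also do not know whether $B_n\le0$ holds for every individual $n$.

5.2. **Recommendations for practitioners.** The model-based estimate of $\delta_m$ in Grønneberg & Hjort (2014, Section 2.3.1) is the value of $\delta_m$ at the fitted copula. If that copula satisfies the assumptions of Theorem 1, the estimate obeys (4) whatever the data are. A positive value then signals a numerical error. The last expression in (10) gives a Monte Carlo formula that uses only first derivatives and always has the right sign. For smooth positive tail dependent families, the integrals (2) do not all converge absolutely, so finite numerical output for them should not be trusted.

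## Appendix A. Technical proofs

### A.1. Proofs for the operator $L$

*Proof of Lemma 1.* Let $S^a=c^{-1}\partial_a(c\beta_a)$, which is square integrable by Condition 1. Integration in $u_a$ gives

$$\mathbb E[S^a\mid U_b,\ b\ne a]=0. \tag{11}$$

In particular, $0=\mathbb ES^a=\int\beta_a(s)\,\mathbb E[\zeta_a\mid U_a=s]\,\mathrm ds$ for every $\beta_a$. Hence $\mathbb E[\zeta_a\mid U_a]=0$, and the first assertion follows.

An additive function with locally square integrable components is orthogonal to $\mathcal N_0$. Conversely, let $g\in\mathcal A$. It is locally square integrable for Lebesgue measure, since $c$ is locally bounded away from zero. Fix a probability density $\pi\in C_c^\infty(0,1)$. If $\psi\in C_c^\infty((0,1)^d)$ has margins $\psi_a$, then

$$\psi-\sum_a\psi_a(u_a)\prod_{b\ne a}\pi(u_b)+(d-1)\Big(\int\psi\Big)\prod_b\pi(u_b)$$

has zero margins. Its Lebesgue integral against $g$ therefore vanishes. As $\psi$ is arbitrary, $g$ equals $\sum_a\int g\prod_{b\ne a}\pi(u_b)\,\mathrm du_b$ up to a constant.

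On $\{U_a\in\operatorname{supp}\beta_a\}$, both $g_a$ and $g-g_a$ are square integrable. So (11) gives $\langle g,S^a\rangle=\mathbb E[g_aS^a]=\int g_a\beta_a'$, which is (9).

If $g\in\mathcal A$ is orthogonal to all $PS_\beta$, then (9) makes every $g_a$ constant, so $g=0$. If $PS_\beta=0$, then (9) with $g=\beta_a'(u_a)$ gives $\beta_a=0$. □

*Proof of Proposition 1.* Let $\phi$ be a regular score, and let $z_{\phi,a}$ be the $a$th term of (6). Fubini's theorem and integration by parts give

$$\sum_a\int z_{\phi,a}\beta_a'=\sum_a\mathbb E[\beta_a(U_a)\partial_a\phi]=-\langle\phi,S_\beta\rangle. \tag{12}$$

Suppose that $L$ is bounded and $\phi\in\mathcal N$. Then $\langle\phi,S_\beta\rangle=\langle L^*\phi,S_\beta\rangle$. By (9) and (12), the components of $z_\phi$ and $-L^*\phi$ differ by constants. Both functions have mean zero, so they coincide.

Now drop the assumption on $L$, and take a local model, parametrized so that $\mathcal I=\mathrm{Id}$. Each $z_{\phi_j}$ is bounded and belongs to $\mathcal A$. The functions $\phi_j+z_{\phi_j}$ therefore have covariance matrix $\mathrm{Id}+\mathcal W$. By (9) and (12), they are orthogonal to $\mathcal T$. Their cross-covariance with the scores is $\mathrm{Id}$, and it remains so after the projections of the scores on $\mathcal T$ are removed. Hence $\mathcal I_*$ is invertible, and the matrix Cauchy–Schwarz inequality gives $\mathcal I_*^{-1}\le\mathrm{Id}+\mathcal W$. Since also $\mathcal I_*\le\mathrm{Id}$,

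$$0\le\mathcal E(M)\le\operatorname{Tr}\mathcal W\le\|L\|_{\mathrm{HS}}^2 .$$

The last inequality is trivial if its right side is infinite, and otherwise follows from $z_\phi=-L^*\phi$.

For the converse, let $g_1,\dots,g_l$ be orthonormal in the domain of $L$, so that $g_i+Lg_i\in\mathcal T$. Let $M_p$ have as scores the first $p$ members of an orthonormal basis of $\mathcal N$ chosen from $\mathcal N_0$. Put $B_{ji}=\langle\phi_j,Lg_i\rangle$, and let $E$ be the Gram matrix of the residuals $Lg_i-\sum_{j\le p}B_{ji}\phi_j$. The joint Gram matrix of $(\phi_j)$ and $(g_i+Lg_i)$ is

$$\begin{pmatrix}\mathrm{Id}&B\\B^t&\mathrm{Id}+B^tB+E\end{pmatrix}.$$

The upper left block of its inverse is $\mathrm{Id}+B(\mathrm{Id}+E)^{-1}B^t$. This is the inverse efficient information with only these $l$ nuisance scores, so it is at most $\mathcal I_*^{-1}$. Therefore

$$\mathcal E(M_p)\ge\operatorname{Tr}\{(\mathrm{Id}+E)^{-1}B^tB\}\longrightarrow\sum_{i\le l}\|Lg_i\|^2\qquad(p\to\infty).$$

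Taking the supremum over $(g_i)$ completes the proof. □

### A.2. Proof of Theorem 1

*Step 1: the diagonal terms.* Let $\eta\in C_c^\infty(0,1)$ be a function of $u_a$. On each line in the $a$th coordinate direction,

$$\int\eta^2\zeta_a^2c=-\int(\eta^2\zeta_{aa}+2\eta\eta'\zeta_a)c\le\int\Big(\eta^2|\zeta_{aa}|+\tfrac12\eta^2\zeta_a^2+2(\eta')^2\Big)c .$$

Rearranging and integrating over the other coordinates gives

$$\mathbb E[\eta^2\zeta_a^2]\le2\,\mathbb E[\eta^2|\zeta_{aa}|]+4\int(\eta')^2<\infty.$$

This proves Condition 1. Next, $\partial_a^2c=(\zeta_{aa}+\zeta_a^2)c$ and $\int\eta\,\partial_a^2c=\int\eta''c=0$. Hence $\mathbb E[\zeta_{aa}\mid U_a]=-\mathbb E[\zeta_a^2\mid U_a]$, and

$$2\Upsilon_{aa}=-\mathbb E[w(U_a)\zeta_a^2]>-\infty. \tag{13}$$

Since $|\Gamma_{ab}|\le\{w(u_a)w(u_b)\}^{1/2}$, all terms of

$$Q:=\mathbb E\,k(U',U)^2=\sum_{a,b}\mathbb E[\Gamma_{ab}\zeta_a\zeta_b]$$

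converge absolutely.

*Step 2: the operator identity.* The kernel $k$ has mean zero in each argument. So $Kg(u)=\mathbb E[k(U',u)g(U')]$ defines an operator on $H$ with $\|K\|_{\mathrm{HS}}^2=Q$. Writing $P_ag=\mathbb E[g\mid U_a]$, we have

$$Kg(u)=\sum_a\zeta_a(u)\int_0^{u_a}P_ag. \tag{14}$$

By Lemma 1, $P_a=P_aP$, so $K$ vanishes on $\mathcal N$. For $g=PS_\beta$ we have $P_ag=\beta_a'$, and therefore

$$Kg=S_\beta-\sum_aP_ag=g-\sum_aP_ag+Lg.$$

Thus $L$ is bounded and

$$K=\Delta+L,\qquad \Delta=P-\sum_aP_a .$$

The operator $\Delta$ is self-adjoint. The ranges of $\Delta$ and $L^*$ lie in $\mathcal A$, and that of $L$ lies in $\mathcal N$. By Proposition 1,

$$Q=\|\Delta\|_{\mathrm{HS}}^2+\Lambda(c),\qquad \|K-K^*\|_{\mathrm{HS}}^2=\|L-L^*\|_{\mathrm{HS}}^2=2\Lambda(c). \tag{15}$$

If $P_ag=0$ for all $a$, then (14) gives $Pg=\Delta g=PKg=0$. In particular, regular scores lie in $\mathcal N$.

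Let $T$ map a $d$-tuple of centred functions $g_a\in L^2(0,1)$ to $\sum_ag_a(u_a)\in\mathcal A$. It has dense range by the preceding paragraph, and it is injective because $c>0$. By polar decomposition, the operator $TT^*=\sum_aP_a$ on $\mathcal A$ is unitarily equivalent to $T^*T$. Now $T^*T-\mathrm{Id}$ has zero diagonal blocks, and its other blocks have kernels $c_{ab}-1$. Hence

$$\|\Delta\|_{\mathrm{HS}}^2=\sum_{a\ne b}\int(c_{ab}-1)^2, \tag{16}$$

which is finite by (15).

*Step 3: the off-diagonal terms.* For $a\ne b$,

$$2\Upsilon_{ab}+\mathbb E[\Gamma_{ab}\zeta_a\zeta_b]=\int\Gamma_{ab}\,\partial_a\partial_bc,$$

with absolute convergence. Choose a smooth $\eta$ with values in $[0,1]$, equal to one on $[2\varepsilon,1-2\varepsilon]$, zero outside $[\varepsilon,1-\varepsilon]$, and with $|\eta'|\le2/\varepsilon$. Then $|\eta'|\le4/w$ and $\int(\eta')^2w\le16$. Two integrations by parts give

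$$\begin{aligned}\int\eta(u_a)\eta(u_b)\Gamma_{ab}\,\partial_a\partial_bc={}&-\int\eta'(u_a)\eta(u_b)\Gamma_{ab}\zeta_bc+\int\eta(u_a)\eta'(u_b)(\partial_a\Gamma_{ab})c_{ab}\\&+\int\eta(u_a)\eta(u_b)(c_{ab}-1)c_{ab}.\end{aligned}$$

Let $\varepsilon\to0$. The square of the first term on the right is at most $16\,\mathbb E[w(U_b)\zeta_b^2I\{U_a\notin[2\varepsilon,1-2\varepsilon]\}]$, which tends to zero.

In the second term, $\partial_a\Gamma_{ab}=\int_0^{u_b}\{c_{ab}(u_a,s)-1\}\,\mathrm ds$ vanishes at $u_b=0$ and $u_b=1$. Hardy's inequality $\int(D/s)^2\le4\int(D')^2$, valid when $D(0)=0$, can be applied at both ends. With (16), it shows that $\partial_a\Gamma_{ab}/w(u_b)$ is square integrable. So the second term tends to zero by dominated convergence.

The third term tends to $\int(c_{ab}-1)^2$. Summing over $a\neq b$ and adding (13), we obtain $2\delta_m=-Q+\sum_{a\ne b}\int(c_{ab}-1)^2$. Together with (15) and (16), this proves (10). □

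### A.3. Proof of Lemma 2

We bound the integrand by $\frac45\mathbb Ef^2$ plus a total derivative. The argument $u$ is suppressed. Put

$$A=F(1-F),\qquad G=\mathbb EA,\qquad q=A/G,\qquad \mathbb E_*[\,\cdot\,]=\mathbb E[q\,\cdot\,].$$

Here $G>0$ on $(0,1)$, and $\mathbb E_*$ is an expectation. Define

$$t=\mathbb E_*F,\qquad y=F-t,\qquad r^2=\mathbb E_*y^2,\qquad e=\mathbb E_*|y|,\qquad \omega=\mathbb E_*[y|y|],$$

$$\alpha^2=G\,\mathbb E(f-q)^2,\qquad \mu=\mathbb E[fy]=m-t,\qquad \nu=\mathbb E[f(F-m)^2]=\mathbb E[fy^2]-\mu^2,$$

with $r,\alpha\ge0$. We must bound $\int\nu/G$. Since $F'=f$ and $\mathbb Ef=1$, Fubini's theorem shows that $G$, $t$ and $\omega$ are locally absolutely continuous on $(0,1)$ and can be differentiated under the expectation. The identities below hold for almost every $u$. We repeatedly use

$$A=t(1-t)+(1-2t)y-y^2,\qquad 1-2F=(1-2t)-2y. \tag{17}$$

*Step 1: the derivative of $t$.* Differentiating $\mathbb E[Ay]=0$ gives

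$$Gt'=\mathbb E\big[f\{(1-2F)y+A\}\big]=2\,\mathbb E[fA]-t(1-t)-\mathbb E[fy^2]. \tag{18}$$

By (17), $\mathbb E_*A=t(1-t)-r^2$. Hence

$$\alpha^2=G\,\mathbb Ef^2-2\,\mathbb E[fA]+t(1-t)-r^2.$$

Combining the two identities,

$$G\,(\mathbb Ef^2-t')=\nu+r^2+\alpha^2+\mu^2. \tag{19}$$

This already leads to the lemma with constant one. The next step provides the gain.

*Step 2: the derivative of $\omega$.* We claim that

$$\nu+G\omega'\le4(r^2+\alpha^2+\mu^2). \tag{20}$$

Differentiate $G\omega=\mathbb E[Ay|y|]$ and insert the first expression in (18). This gives $\mathbb E[fy^2]+G\omega'=\mathbb E[f\Psi]$, where

$$\Psi=y^2+(1-2F)(y|y|-\omega-2ey)+2A(|y|-e). \tag{21}$$

Let $\rho=y^2/F$ when $y\ge0$, and $\rho=y^2/(1-F)$ when $y<0$. Then $0\le\rho\le|y|$ and $y^2+(1-2F)y|y|=2A\rho$. By (17), we also have $(1-2F)y=2A-2t(1-t)-(1-2t)y$. Therefore

$$\Psi=A\gamma+\lambda y+\text{a nonrandom term},\qquad \gamma=2\rho+2|y|-6e,\qquad \lambda=2\omega+2e(1-2t).$$

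Since $\mathbb E(f-q)=0$ and $\mathbb E[(f-q)y]=\mu$,

$$\mathbb E[f\Psi]=\mathbb E_*\Psi+\mathbb E[(f-q)A\gamma]+\lambda\mu. \tag{22}$$

Put $\tau=|1-2t|$. From $\mathbb E_*A\ge0$ we get $\tau^2+4r^2\le1$, and hence $2\tau+2r\le\sqrt5$. Moreover, $e\le r$, $|\omega|\le r^2$ and $\mathbb E_*|y|^3\ge r^3\ge er^2$.

For the first term of (22), equations (17) and (21) give

$$\mathbb E_*\Psi=r^2+2(1-2t)\omega-4\,\mathbb E_*|y|^3+6er^2\le(1+2\tau+2r)r^2\le(1+\sqrt5)r^2 .$$

For the second, write $\gamma=3(|y|-2e)+(2\rho-|y|)$. We have $\mathbb E_*(|y|-2e)^2=r^2$ and $\big|2\rho-|y|\big|\le|y|$, so $\mathbb E_*\gamma^2\le16r^2$. As $A\le1/4$,

$$\mathbb E[(f-q)A\gamma]\le\alpha\,(\mathbb E_*[A\gamma^2])^{1/2}\le2\alpha r\le\tfrac14r^2+4\alpha^2 .$$

For the third, $|\lambda|\le(2r+2\tau)r\le\sqrt5\,r$, so $\lambda\mu\le\frac14r^2+5\mu^2$. Altogether,

$$\nu+G\omega'=\mathbb E[f\Psi]-\mu^2\le\big(\tfrac32+\sqrt5\big)r^2+4\alpha^2+4\mu^2 .$$

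Since $\frac32+\sqrt5<4$, this proves (20).

*Step 3: integration.* By (19) and (20),

$$5\nu/G\le4\,\mathbb Ef^2-4t'-\omega'. \tag{23}$$

As $u\to0$, we have $\mathbb EF^2\le u\int_0^u\mathbb Ef^2=o(u)$. Thus $G=u-\mathbb EF^2\sim u$ and $t\le\mathbb EF^2/G\to0$. Symmetrically, $t\to1$ as $u\to1$. Since $|\omega|\le r^2\le t(1-t)$, the function $\omega$ tends to zero at both ends. Integrating (23) over $[\varepsilon,1-\varepsilon]$ and letting $\varepsilon\to0$ gives

$$5\int_0^1\nu/G\le4(1+\chi^2)-4=4\chi^2. \qquad\square$$

### A.4. Proof of Theorem 2

We first isolate the contribution of one coordinate.

**Lemma 3.** *Let $X$ be a random vector and let $Y$ be uniform on $[0,1]$. Suppose that the conditional density $f(\cdot\mid X)$ of $Y$ is almost surely positive and absolutely continuous on $[0,1]$, and that $\sigma=f'(Y\mid X)/f(Y\mid X)$ is square integrable. For a square integrable function $\phi$ of $(X,Y)$, put*

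$$h_\phi(s)=\int_0^s\mathbb E[\phi\sigma\mid Y=u]\,\mathrm du.$$

*If $(\phi_j)$ is an orthonormal basis of $\{\phi:\mathbb E[\phi\mid X]=\mathbb E[\phi\mid Y]=0\}$, then*

$$\sum_j\mathbb E\operatorname{Var}\big(h_{\phi_j}(Y)\mid X\big)\ge\tfrac14\chi^2,\qquad \chi^2=\int_0^1\mathbb E\{f(u\mid X)-1\}^2\,\mathrm du .$$

*Proof.* We have $\int f^2\le\sup f\le1+\int|f'|$ and $\mathbb E\int|f'|=\mathbb E|\sigma|<\infty$. Hence $\chi^2<\infty$. Differentiating $\mathbb Ef=1$ gives $\mathbb Ef'=0$ almost everywhere, that is, $\mathbb E[\sigma\mid Y]=0$. Let $F$, $G$, $m$ and $\nu$ be as in Appendix A.3, and put $i(u)=\mathbb E[f'(u)^2/f(u)]$.

Define $\Phi\phi=h_\phi(Y)-\mathbb E[h_\phi(Y)\mid X]$ on all square integrable functions of $(X,Y)$. This is an integral operator, since

$$(\Phi\phi)(x,s)=\mathbb E\big[\phi\,\sigma\,\{F(Y\mid x)-I\{s<Y\}\}\big].$$

Integrating its squared kernel gives $\|\Phi\|_{\mathrm{HS}}^2=\int iG$.

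We compute the contribution from the closed span of the functions of $X$ alone and of $Y$ alone. Conditional expectation between the two centred $L^2$ spaces is an operator with squared Hilbert–Schmidt norm $\chi^2$. Its singular value decomposition, the canonical expansion of Lancaster (1958), gives orthonormal systems $\xi_j(X)$ and $\eta_j(Y)$ and numbers $s_j>0$ such that

$$\mathbb E[\xi_j\mid Y]=s_j\eta_j,\qquad \mathbb E[\eta_j\mid X]=s_j\xi_j,\qquad \sum_js_j^2=\chi^2.$$

Positivity of $f$ rules out $\xi_j(X)=\eta_j(Y)$ almost surely, so $s_j<1$. The closed span in question is the orthogonal sum of three spaces:

- the functions of $Y$;
- the functions $\xi(X)$ with $\mathbb E[\xi\mid Y]=0$;
- the closed span of the orthonormal functions $(\xi_j-s_j\eta_j)/(1-s_j^2)^{1/2}$.

The operator $\Phi$ vanishes on the first space, because $\mathbb E[\sigma\mid Y]=0$. For a function $\xi(X)$, Fubini's theorem shows that $h_\xi(s)$ equals $\mathbb E[\xi\mid Y=s]$ up to a constant. So $\Phi$ vanishes on the second space, and $\Phi\xi_j=s_j(\eta_j-s_j\xi_j)$. The third space therefore contributes $\sum_js_j^2=\chi^2$. The sum in the lemma is what remains, namely

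$$\int iG-\chi^2 .$$

Finally, integration by parts and $\mathbb Ef'=0$ give

$$\chi^2=-\int\mathbb E[f'(F-u)]=-\int\mathbb E[f'(F-m)]\le\Big(\int iG\Big)^{1/2}\Big(\int\nu/G\Big)^{1/2}.$$

By Lemma 2, $\int iG\ge\frac54\chi^2$. □

*Proof of Theorem 2.* We may assume $\Lambda(c)<\infty$. Fix a compact interval $J\subset(0,1)$ of positive length $|J|$. For $a\ge2$, write $X=(U_1,\dots,U_{a-1})$. Let $\mathcal H_a\subset H$ consist of the functions of $(X,U_a)$ that vanish for $U_a\notin J$ and satisfy $\mathbb E[\phi\mid X]=\mathbb E[\phi\mid U_a]=0$. The spaces $\mathcal H_2,\dots,\mathcal H_d$ are mutually orthogonal. If $(\phi_{aj})_j$ is an orthonormal basis of $\mathcal H_a$, Proposition 1 gives

$$\Lambda(c)=\|L^*\|_{\mathrm{HS}}^2\ge\sum_{a=2}^d\sum_j\|L^*\phi_{aj}\|^2. \tag{24}$$

Take $\phi\in\mathcal H_a$ and put $g=P\phi+L^*\phi\in\mathcal A$. The definition of $L$ gives $\langle g,S_\beta\rangle=\langle\phi,S_\beta\rangle$ for all $\beta$. We use this together with (9), one coordinate at a time.

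For $b>a$, the function $\phi$ does not depend on $u_b$, so (11) shows that $g_b$ is constant. For the $a$th coordinate we obtain

$$\int g_a\beta_a'=\int\beta_a(s)\,\mathbb E[\phi\zeta_a\mid U_a=s]\,\mathrm ds.$$

Thus

$$g=\xi(X)-h(U_a),\qquad h(s)=\int_0^s\mathbb E[\phi\zeta_a\mid U_a=u]\,\mathrm du,$$

for some function $\xi$. By Condition 1, $h$ is bounded, so $\xi(X)$ is square integrable. It follows that $\langle\phi,g\rangle=0$ and hence $\|g\|^2=\langle L^*\phi,g\rangle$. Therefore

$$\|L^*\phi\|^2\ge\|g\|^2\ge|J|\,\mathbb E_J\operatorname{Var}_J\big(h(U_a)\mid X\big), \tag{25}$$

where the subscript denotes conditioning on $U_a\in J$.

Under this conditional law, let $Y$ be $U_a$ rescaled linearly from $J$ to $[0,1]$. Condition 1 makes $\partial_ac$ integrable over $\{u_a\in J\}$. So for almost every $x$, the function $c_{1:a}(x,\cdot)$ is positive and absolutely continuous on $J$, with logarithmic derivative $\mathbb E[\zeta_a\mid X=x,U_a=\cdot\,]$. Lemma 3 therefore applies, with $\sigma=|J|\,\mathbb E[\zeta_a\mid X,U_a]$.

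The map $\phi\mapsto|J|^{1/2}\phi$ is an isometry from $\mathcal H_a$ onto the space in that lemma, and $h_{|J|^{1/2}\phi}(Y)=|J|^{1/2}h(U_a)$. Hence (25) gives $\sum_j\|L^*\phi_{aj}\|^2\ge\chi_{a,J}^2/4$, where

$$1+\chi_{a,J}^2=\int\frac{\int_Jc_{1:a}(x,s)^2\,\mathrm ds}{\int_Jc_{1:a}(x,s)\,\mathrm ds}\,\mathrm dx\ \ge\ \int\!\!\int_J\frac{c_{1:a}(x,s)^2}{c_{1:a-1}(x)}\,\mathrm ds\,\mathrm dx .$$

As $J$ increases to $(0,1)$, the right side increases to $1+\chi_a^2$. Inserting this in (24) proves $\Lambda(c)\ge\chi^2(c)/4$. Inequality (4) then follows from Theorem 1. □

### A.5. Proof of Theorem 3

By invariance of the ranks, we may take the observations $U^{(1)},\dots,U^{(n)}$ to have density $c$. Let $O_n$ be the collection of the $d$ marginal order statistics. Let $\Pi_n(O_n)$ be the average of $\prod_ic(U^{(i)})$ over the $(n!)^d$ ways of assigning these values to the observations. This is the likelihood ratio of $O_n$ with respect to the independence copula. By the data processing inequality,

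$$D_n:=\mathbb E\log\Pi_n(O_n)\in[0,\,n\,\mathrm{MI}(c)].$$

Set $\Pi_0=1$ and $D_0=0$.

Given $O_n$, an assignment has probability $\prod_ic(U^{(i)})/\{(n!)^d\Pi_n(O_n)\}$. Sum over the assignments with a prescribed $R^{(1)}$, and divide by the cell volume $n^{-d}$. The conditional density $q_n$ of $\tilde U^{(1)}$ given $O_n$ then satisfies

$$q_n(\tilde U^{(1)})=c(U^{(1)})\,\frac{\Pi_{n-1}(O')}{\Pi_n(O_n)},$$

where $O'$ consists of the marginal order statistics of $U^{(2)},\dots,U^{(n)}$. The logarithms of all three factors are integrable. Hence $\mathbb E\log q_n(\tilde U^{(1)})=\mathrm{MI}(c)+D_{n-1}-D_n$. By exchangeability,

$$\frac{B_n}n=D_{n-1}-D_n-\kappa_n,\qquad \kappa_n=\mathbb E\int q_n\log\frac{q_n}c\in[0,\infty].$$

For $0\le N_0<N$, it follows that

$$\sum_{n=N_0+1}^N\frac{B_n}n\le D_{N_0}-\sum_{n=N_0+1}^N\kappa_n. \tag{26}$$

Taking $N_0=0$ proves the first assertion.

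Now assume Condition 1. Let $\phi=(\phi_1,\dots,\phi_p)^t$ be orthonormal in $\mathcal N_0$. Let $z=(z_{\phi_j})$, with covariance matrix $\mathcal W$, and put $\vartheta=n^{-1}\sum_iz(U^{(i)})$. Since $z$ is additive, $\vartheta$ is a function of $O_n$. Jensen's inequality, applied conditionally on $O_n$, gives

$$\kappa_n\ge\mathbb E[\vartheta^t\phi(\tilde U^{(1)})]-\mathbb E\log\int\exp(\vartheta^t\phi)\,c. \tag{27}$$

Both $\phi$ and $z$ are bounded. The last expectation is therefore

$$\tfrac12\mathbb E|\vartheta|^2+O(\mathbb E|\vartheta|^3)=\frac{\operatorname{Tr}\mathcal W}{2n}+O(n^{-3/2}).$$

The first two derivatives of $\phi$ are bounded, and $\mathbb E|\tilde U^{(1)}-U^{(1)}|^4=O(n^{-2})$. Taylor's formula gives

$$\phi(\tilde U^{(1)})=\phi(U^{(1)})+\frac1n\sum_{i=2}^n\sum_a\partial_a\phi(U^{(1)})\big(I\{U_a^{(i)}\le U_a^{(1)}\}-U_a^{(1)}\big)+r_n,$$

with $\mathbb E|r_n|^2=O(n^{-2})$. The first term is uncorrelated with $\vartheta$, since $\mathcal A\perp\mathcal N$. The $i$th summand in the second term has conditional mean zero given $U^{(1)}$, and conditional mean $z(U^{(i)})$ given $U^{(i)}$. Hence

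$$\mathbb E[\vartheta^t\phi(\tilde U^{(1)})]=\frac{n-1}{n^2}\operatorname{Tr}\mathcal W+O(n^{-3/2}).$$

By (27), $\liminf_nn\kappa_n\ge\frac12\operatorname{Tr}\mathcal W$. Taking the supremum over $\phi$ and using Proposition 1, we get $\liminf_nn\kappa_n\ge\Lambda(c)/2$.

The bound on the logarithmic averages now follows from (26) with $N_0=0$ and Theorem 2. Since (26) gives the same bound for every fixed $N_0$, we also have $\liminf_nB_n\le-\Lambda(c)/2$. The final assertion follows from Corollary 2. □
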